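# Linear Penalties, One-Sided Rounding, and Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalties that are linear in the actions give tight information relaxation bounds for convex dynamic programs. Network revenue management, a leading application of these penalties, is not convex, because each request is accepted or rejected whole. We ask how far the best linear penalty can be from the optimal revenue in this problem. We allow any request process with finitely many scenarios. The network has $L$ legs, and each request uses at most $k$ legs and at most $F$ seats per leg. We show that the gap is $O(L\min\{\ln(2kF),\ln^{3/2}(2F)\})$ times the largest fare, whatever the horizon and capacities. For $L\ge4$ and $k\ge2$ it can be $\Omega(L\ln(2F))$ times that fare, so the worst-case order is exact when $k$ or $F$ is bounded. Our lower bound uses independent requests for $F=1$ and correlated requests for the growth in $F$. For $F=1$ and capacities at least $c$, the relative gap is $O(\sqrt{k\ln(2k)}/c)$. The main tool is a rounding result: fractional decisions on a scenario tree can be rounded nonanticipatively and without bias so that the excess use of every resource is bounded, with probability one, independently of the horizon. The results establish existence and do not give efficient algorithms.

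*Subject classifications:* dynamic programming; information relaxations; network revenue management; online rounding.

## 1. Introduction

An information relaxation bound lets the decision maker see the future and charges a penalty for using it. The choice of penalty determines both the quality of the bound and the difficulty of the deterministic "inner problem" solved in each scenario. Brown and Smith (2014; hereafter BS) study gradient penalties, which are linear in the actions and keep the inner problems simple. They prove that, for a convex dynamic program (DP), a suitable gradient penalty gives the optimal value exactly.

Their first application is not convex. An airline accepts or rejects requests for itineraries, and BS build their penalties from a Lagrangian relaxation that allows fractional acceptance. The remaining duality gaps are just under 1%. Such a gap has three possible sources: the heuristic policy, the approximate value function, and the linear form of the penalty. The first two can be reduced by better approximations. The third cannot, and it is the subject of this paper. *How much is lost by insisting on a linear penalty?*

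The loss could plausibly grow with the horizon, since a new rounding error can arise in every period and earlier decisions cannot be revised. We show that it does not. With $L$ legs and at most one seat per leg per request, the worst-case loss has order $L$ times the largest fare. This holds for all horizons, capacities and itinerary lengths, and for arbitrarily correlated requests. If requests may take up to $F$ seats on a bounded number of legs, the worst-case order over all request processes is $L\ln(2F)$. The logarithm is caused by nonanticipativity: in a deterministic problem, rounding loses at most $L$ fares for every $F$.

The proofs rest on a one-sided rounding theorem. Suppose nonnegative vectors $\mathbf v_t$ with $\|\mathbf v_t\|_1\le1$ and fractions $x_t\in[0,1]$ are revealed along a finite scenario tree. We show that one can choose nonanticipative random $a_t\in\{0,1\}$, with mean $x_t$ in every scenario, such that
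$$\sum_{s\le t}(a_s-x_s)\mathbf v_s\le5\cdot\mathbf 1\qquad\text{for all }t,\text{ with probability one.}$$
No horizon-free bound of this kind can hold on both sides. Capacity constraints need only one side.

In §2, we describe the model and state the main results. We develop the rounding theory in §3 and prove the upper bounds in §4. Section 5 gives three examples that provide lower bounds, and §6 concludes.

### 1.1. Literature Review

The duality framework is that of Brown, Smith, and Sun (2010). Linear penalties correspond to multipliers for nonanticipativity constraints (Rockafellar and Wets 1976), and in revenue management to martingale bid prices (Akan and Ata 2009). For integer problems, such multipliers are known to convexify each scenario's feasible set (see Dentcheva and Römisch 2004). Our question is the size of the resulting gap. Balseiro and Brown (2019) use particular penalties to prove guarantees for particular heuristics.

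Other benchmarks can have gaps that grow with the horizon $T$. The deterministic linear program can overstate revenue by order $\sqrt T$ with i.i.d. requests (Bumpensanti and Wang 2020). The unpenalized perfect information bound has a bounded gap for i.i.d. requests from a fixed finite set of types (Bumpensanti and Wang 2020, Vera and Banerjee 2021). With correlated requests, its gap can be linear in $T$ (Cetin et al. 2025). Cetin et al. also solve the fractional problem by simulation and round the solution, with total loss $\epsilon T$.

Online rounding is lossless for one resource with unit requests (Naor et al. 2023), but not for matchings (see Buchbinder et al. 2021). For unit requests and capacities $c$, independent rounding loses a fraction $O(\sqrt{\ln(kc)/c})$ of the value (see, e.g., Borst et al. 2024).

The closest work is in online discrepancy. Building on Banaszczyk (1998), Kulkarni et al. (2024) sign vectors of Euclidean norm at most one online so that every partial sum is subgaussian; Aden-Ali (2026) gives a linear-time algorithm. A direct application of this result to our problem gives a gap of $O(LF\sqrt k)$ fares. Kulkarni et al. also show that two-sided discrepancy must grow like $\sqrt{\log T}$. Splitting vectors into positive and negative parts extends this lower bound to nonnegative vectors. For $k$-sparse vectors, Altschuler and Tikhomirov (2026) obtain discrepancy $O(\sqrt k)$ with high probability when $k$ is somewhat larger than $\log T$. The walks of Liu et al. (2022) and Smirnov and Vershynin (2026) control their position by skipping a fraction of the steps. Our one-sided bounds hold surely, skip nothing, and do not involve $T$.

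We borrow three ideas. The construction in Lemma 3.1 is Banaszczyk's operation on convex bodies, applied to sublevel sets. The backward recursion on a tree follows Kulkarni et al. Rounding one binary digit at a time is due to Lovász et al. (1986). To our knowledge, the one-sided theorem and the bounds on linear penalties are new.

## 2. The Basic Framework and Results

### 2.1. The Primal Problem

There are $L$ legs with positive integer capacities $\mathbf c=(c_1,\dots,c_L)$. Uncertainty is described by finitely many scenarios $\omega$, each of positive probability, and a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ that eventually reveals $\omega$.

The request in period $t$ has fare $r_t\in[0,\bar r]$ and consumption vector $\mathbf f_t\in\mathbb Z_+^L$, both $\mathcal F_t$-measurable. We assume that $\mathbf f_t\le\mathbf c$ and that $\mathbf f_t$ has at most $k$ nonzero entries, each at most $F$. A period without a request has $r_t=0$ and $\mathbf f_t=\mathbf 0$. The model of Topaloglu (2009) and BS is the case of independent requests, and the numerical examples in BS have $F=1$.

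The feasible decisions in scenario $\omega$ are
$$A(\omega)=\Big\{\mathbf a\in\{0,1\}^T:\ \sum_ta_t\mathbf f_t\le\mathbf c\Big\}.$$
Let $V$ be the maximum of $\mathbb E[\sum_tr_ta_t]$ over feasible adapted policies. Randomization cannot increase $V$. Let $\bar V$ be the optimal value of the *fractional problem*, in which $a_t\in[0,1]$.

We often work on the scenario tree. Its nonroot nodes $n$ are the atoms of $\mathcal F_t$ for each $t$, and node $n$ has probability $p_n$ and request $(r_n,\mathbf f_n)$. Leaves are identified with scenarios. We write $m\preceq n$ if $m$ is a nonroot node on the path from the root to $n$, including $n$ itself. An adapted policy assigns a decision to each node.

### 2.2. Linear Penalties

A *linear penalty* is a function
$$\pi(\mathbf a,\omega)=m_0(\omega)+\sum_tm_t(\omega)a_t$$
with mean zero under every feasible adapted policy. In the terminology of BS, it is affine in the actions and has no slack. All gradient penalties are of this form. The associated bound, and the best such bound, are
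$$B(\pi)=\mathbb E\Big[\max_{\mathbf a\in A(\omega)}\Big\{\sum_tr_ta_t-\pi(\mathbf a,\omega)\Big\}\Big],\qquad B^*=\inf_\pi B(\pi).$$
The following facts are standard, and we include the short proof.

**Lemma 2.1.**

(i) *If $\mathbf x$ is adapted and $\mathbf x(\omega)\in\operatorname{conv}A(\omega)$ for all $\omega$, then $B^*\ge\mathbb E[\sum_tr_tx_t]$. In particular, $B^*\ge V$.*

(ii) *Some linear penalty has inner problem value at most $\bar V$ in every scenario, even if the inner problem allows $\mathbf a\in[0,1]^T$. In particular, $B^*\le\bar V$.*

*Proof.* (i) Consider the policy that rejects everything and the policies that accept at a single node. These show that a linear penalty has $\mathbb E[m_0]=0$ and $\mathbb E[m_t\mid\mathcal F_t]=0$. Hence $\mathbb E[\pi(\mathbf x)]=0$. The inner objective is affine, so its maximum over $A(\omega)$ is at least its value at $\mathbf x(\omega)$.

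(ii) By linear programming duality, there is a random vector $\boldsymbol\mu\ge\mathbf 0$ such that $\bar V=\mathbb E[W]$, where
$$W=\boldsymbol\mu^\top\mathbf c+\sum_t(r_t-\boldsymbol\mu_t^\top\mathbf f_t)^+,\qquad\boldsymbol\mu_t=\mathbb E[\boldsymbol\mu\mid\mathcal F_t].$$
Take $m_t=(\boldsymbol\mu_t-\boldsymbol\mu)^\top\mathbf f_t$ and $m_0=W-\bar V$. For feasible $\mathbf a$, the inner objective is
$$\sum_t(r_t-\boldsymbol\mu_t^\top\mathbf f_t)a_t+\boldsymbol\mu^\top\sum_ta_t\mathbf f_t-m_0\le W-m_0=\bar V.\qquad\square$$

By Proposition 3.2(iii) of BS, the penalty in (ii) can also be taken to be a gradient penalty built from the value functions of the fractional problem. Our upper bounds therefore apply to gradient penalties.

### 2.3. Main Results

The first result measures the gap in fares.

**Theorem 2.1 (Additive Gap).**

(i) *Every instance satisfies*
$$B^*-V\le\bar V-V\le L\bar r\,\min\big\{11\ln(11kF),\ 120\ln^{3/2}(2F)\big\}.$$
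*In particular, $B^*-V\le70L\bar r$ when $F=1$.*

(ii) *There is an absolute constant $\gamma>0$ such that, for all $L\ge4$, $k\ge2$ and $F\ge1$, some instance has $B^*-V\ge\gamma L\bar r\ln(2F)$. For $F=1$, the instance can be a one-hub network with independent requests.*

The two parts match up to a constant factor if $F$ is bounded, or if $k$ is at most a fixed power of $2F$. The second result measures the relative gap and does not involve the fares or the number of legs.

**Theorem 2.2 (Relative Gap).** *Let $c_{\min}=\min_lc_l$ and $\Delta=\max_n\sum_lf_{nl}/c_l$.*

(i) *Every instance with $V>0$ satisfies*
$$1-\frac V{B^*}\le1-\frac V{\bar V}\le\min\Big\{5\Delta,\ \frac{12F\sqrt{k\ln(2kF)}}{c_{\min}}\Big\}.$$

(ii) *There are absolute constants $\gamma>0$ and $k_0$ such that, for all $k\ge k_0$ and $c\ge k$, some instance with $F=1$, correlated requests and all capacities equal to $c$ has $1-V/B^*\ge\gamma\sqrt k/c$.*

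## 3. One-Sided Balancing

We first consider choosing signs rather than rounding fractions. The state is a vector $\mathbf s$ of unused capacity, and a sign $\varepsilon\in\{-1,1\}$ moves it to $\mathbf s-\varepsilon\mathbf v$. Throughout this section, $\mathbf v\ge\mathbf 0$, and the state space $D$ is either $\mathbb R_+^L$ or $\mathbb R^L$.

A *cost function* is a maximum of finitely many affine functions on $D$, extended by $+\infty$ outside $D$. The exact cost-to-go in a signing problem is not convex. We will bound it above by a cost function whose mean under a reference distribution does not increase as we move backward in time.

### 3.1. A Single Step

Let $\mathbf G$ be a random vector in $D$ with finite mean. We say that $\mathbf G$ is *flat along* $\mathbf v$ if either $\mathbf v=\mathbf 0$, or $\mathbf G=\mathbf Z+Y\mathbf v$ for a random vector $\mathbf Z$ and a real random variable $Y$ whose conditional density given $\mathbf Z$ is at most $1/5$.

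**Lemma 3.1.** *Let $\phi$ be a cost function, let $w\in\mathbb R$, and let $\mathbf G$ be flat along $\mathbf v\ge\mathbf 0$. There is a cost function $h$ with $\mathbb E[h(\mathbf G)]\le\mathbb E[\phi(\mathbf G)]$ and*
$$h(\mathbf s)\ge\min_{\varepsilon=\pm1}\{\phi(\mathbf s-\varepsilon\mathbf v)+\varepsilon w\}\qquad\text{for all }\mathbf s\in D.\tag{1}$$

*Proof.* If $\mathbf v=\mathbf 0$, take $h=\phi$. Otherwise, we may assume $w=0$. To see this, choose $\mathbf g$ with $\mathbf g^\top\mathbf v=-w$, apply the case $w=0$ to $\phi(\mathbf s)+\mathbf g^\top\mathbf s$, and subtract $\mathbf g^\top\mathbf s$ from the result.

For $\mathbf s\in D$, define
$$h(\mathbf s)=\min_{-3\le z\le1}\ \max\{\phi(\mathbf s+z\mathbf v),\ \phi(\mathbf s+(z+2)\mathbf v)\}.\tag{2}$$
Since $\mathbf v\ge\mathbf 0$, the choice $z=0$ gives a finite value. Partial minimization preserves polyhedral convexity, so $h$ is a cost function. Each interval $[z,z+2]$ in (2) contains $-1$ or $1$, so (1) follows from convexity of $\phi$.

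To compare the means, condition on $\mathbf Z$. Write $u(y)=\phi(\mathbf Z+y\mathbf v)$ and $H(y)=h(\mathbf Z+y\mathbf v)$. Their domain $I$ is $\mathbb R$ or a closed half-line unbounded above. The function $d(y)=u(y+2)-u(y)$ is continuous and nondecreasing on $I$.

If $d\le0$ on $I$, taking $z=0$ gives $H\le u$. If $I=\mathbb R$ and $d\ge0$ on $I$, taking $z=-2$ gives $H\le u$.

In all other cases, there is a point $y_0\in I$ such that either $d(y_0)=0$, or $y_0=\min I$ and $d(y_0)\ge0$. Translate so that $y_0=0$. Taking $z=1$, $z=-y$ and $z=-3$ in (2) gives, for $y\in I$,
$$H(y)\le\begin{cases}u(y+1),&y<-1,\\u(2),&-1\le y\le3,\\u(y-1),&y>3.\end{cases}$$

Let $\beta_+\ge0$ be the right derivative of $u$ at $2$. If $0$ is interior to $I$, then $u(0)=u(2)$, and we let $\beta_-\ge0$ be minus the left derivative of $u$ at $0$. Otherwise, set $\beta_-=\infty$. Put $\beta=\min\{\beta_-,\beta_+\}$. By convexity of $u$, the difference $H(y)-u(y)$ is at most

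- $-\beta$ for $y\notin[-1,3]$;
- $-\beta|y|$ on $[-1,0)$, and $-\beta(y-2)$ on $(2,3]$;
- $\beta(2-y)$ on $[0,2]$ if $\beta=\beta_+$, and $\beta y$ on $[0,2]$ otherwise.

Thus $H-u+\beta$ is bounded by a nonnegative function with integral $\beta(\tfrac12+4+\tfrac12)=5\beta$. The conditional density of $Y$ is at most $1/5$, so $\mathbb E[H(Y)-u(Y)\mid\mathbf Z]\le0$. $\square$

### 3.2. Scenario Trees

We write $\mathbf X\le_{\rm cx}\mathbf X'$ if every convex function on $\mathbb R^L$ has mean under $\mathbf X$ at most its mean under $\mathbf X'$. Let $\circ$ denote the componentwise product. If $\boldsymbol\xi$ has independent mean-zero coordinates and $\mathbf 0\le\boldsymbol\sigma\le\boldsymbol\sigma'$, then
$$\boldsymbol\sigma\circ\boldsymbol\xi\le_{\rm cx}\boldsymbol\sigma'\circ\boldsymbol\xi.\tag{3}$$
Indeed, given the other coordinates, the mean of a convex function is convex in $\sigma_l$ and, by Jensen's inequality, is smallest at $\sigma_l=0$.

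**Proposition 3.1.** *Consider a finite rooted tree. Each nonroot node $n$ has a vector $\mathbf v_n\ge\mathbf 0$, a weight $w_n\in\mathbb R$, and a random vector $\mathbf G_n$ in $D$ that is flat along $\mathbf v_n$. At the root, $\mathbf G=\mathbf 0$. Let $\boldsymbol\rho_n=\mathbb E[\mathbf G_n]$, and suppose that whenever $m$ is the parent of $n$,*
$$\boldsymbol\rho_m\le\boldsymbol\rho_n\quad\text{and}\quad\mathbf G_m-\boldsymbol\rho_m\le_{\rm cx}\mathbf G_n-\boldsymbol\rho_n.$$
*Then, for any cost functions $\psi_\omega$ at the leaves, there are signs $\varepsilon_n$ such that $\mathbf s_n=\boldsymbol\rho_n-\sum_{m\preceq n}\varepsilon_m\mathbf v_m$ lies in $D$ for all $n$, and*
$$\sum_nw_n\varepsilon_n+\sum_\omega\psi_\omega(\mathbf s_\omega)\le\sum_\omega\mathbb E[\psi_\omega(\mathbf G_\omega)].\tag{4}$$

*Proof.* We define cost functions backward from the leaves, where $\phi_\omega=\psi_\omega$. Given $\phi_n$, let $h_n$ be the function that Lemma 3.1 provides for $(\phi_n,w_n,\mathbf v_n,\mathbf G_n)$. For a nonleaf node $m$, set
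$$\phi_m(\mathbf s)=\sum_{n\text{ child of }m}h_n(\mathbf s+\boldsymbol\rho_n-\boldsymbol\rho_m),\qquad\mathbf s\in D.$$
The convex order assumption and the lemma give
$$\mathbb E[\phi_m(\mathbf G_m)]\le\sum_{n\text{ child of }m}\mathbb E[h_n(\mathbf G_n)]\le\sum_{n\text{ child of }m}\mathbb E[\phi_n(\mathbf G_n)].$$
Hence $\phi_{\rm root}(\mathbf 0)$ is at most the right side of (4).

Now work forward from $\mathbf s_{\rm root}=\mathbf 0$. Given $\mathbf s_m\in D$ and a child $n$, (1) provides a sign with
$$\phi_n(\mathbf s_n)+w_n\varepsilon_n\le h_n(\mathbf s_m+\boldsymbol\rho_n-\boldsymbol\rho_m)<\infty.$$
In particular, $\mathbf s_n\in D$. Summing over $n$ and canceling the terms at interior nodes bounds the left side of (4) by $\phi_{\rm root}(\mathbf 0)$. $\square$

The reference vectors appear only in the analysis. The signed process starts from a deterministic state, and this is what allows a sure bound.

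### 3.3. Rounding

We use three reference distributions. Here and below, $0/0=0$ and $z/0=\infty$ for $z>0$.

**Lemma 3.2.** *Let $\mathbf v\ge\mathbf 0$.*

(i) *A vector of independent exponential variables with means $\rho_l\ge0$ is flat along $\mathbf v$ if $\sum_lv_l/\rho_l\le1/5$.*

(ii) *A vector of independent normal variables with standard deviations $\sigma_l>0$ is flat along $\mathbf v$ if $\sum_l(v_l/\sigma_l)^2\le1/4$.*

(iii) *There is a random vector in $\mathbb R_+^L$, with coordinate means at most $12F\sqrt{k\ln(2kF)}$, that is flat along every $\mathbf v$ having at most $k$ nonzero entries, all in $[1,F]$.*

*Proof.* See Appendix A.1. $\square$

With the normal distribution, Proposition 3.1 is a variant of the tree theorem of Kulkarni et al. (2024). The other two distributions are supported on the orthant, and they give the following result.

**Theorem 3.1 (One-Sided Rounding).** *Let each nonroot node of a finite tree have a fraction $x_n\in[0,1]$ and a vector $\mathbf v_n\ge\mathbf 0$. There are random $a_n\in\{0,1\}$ with $\mathbb E[a_n]=x_n$ such that, with probability one,*
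$$\sum_{m\preceq n}(a_m-x_m)\mathbf v_m\le\kappa\mathbf 1\qquad\text{for all }n,\tag{5}$$
*where*

(i) *$\kappa=5$ if every $\|\mathbf v_n\|_1\le1$;*

(ii) *$\kappa=12F\sqrt{k\ln(2kF)}$ if every $\mathbf v_n$ has at most $k$ nonzero entries, all in $[1,F]$.*

*Proof.* Fix a set $O$ of nodes. Call a signing of $O$ *admissible* if its signed sum of vectors along every path from the root is at most $\kappa\mathbf 1$.

Apply Proposition 3.1 with $D=\mathbb R_+^L$ and $\psi_\omega=0$, setting vectors and weights to zero outside $O$. Use the same reference vector at every nonroot node: independent exponentials of mean $5$ for (i), and the vector of Lemma 3.2(iii) for (ii). We find that, for all weights, some admissible signing has $\sum_{n\in O}w_n\varepsilon_n\le0$. By the separating hyperplane theorem, zero is a convex combination of admissible signings. Thus there is a random admissible signing with mean zero.

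Suppose all $x_n$ are multiples of $2^{-j}$, where $j\ge1$. Let $O$ be the set of nodes where $2^jx_n$ is odd, and add $2^{-j}\varepsilon_n$ to $x_n$ on $O$. The new fractions are multiples of $2^{-(j-1)}$ in $[0,1]$, their means are unchanged, and each path sum increases by at most $2^{-j}\kappa\mathbf 1$. Repeating this step, conditionally on the earlier steps, proves (5), since $\sum_{j\ge1}2^{-j}=1$.

For general fractions, take dyadic approximations and pass to a convergent subsequence of the resulting distributions on the finite set of binary assignments. $\square$

An assignment of decisions to nodes is an adapted policy, so this rounding is nonanticipative. Taking the tree of all input sequences of a given length from a finite set gives an online algorithm against an oblivious adversary.

## 4. Upper Bounds on the Duality Gap

By Lemma 2.1, it suffices to compare $\bar V$ with $V$.

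### 4.1. The Relative Gap

*Proof of Theorem 2.2(i).* Let $\theta$ be either term in the minimum; we may assume $0<\theta<1$. Let $\mathbf x$ be an optimal fractional policy, and apply Theorem 3.1 to $(1-\theta)\mathbf x$. For the first term, use part (i) with $v_{nl}=f_{nl}/(\Delta c_l)$. For the second, use part (ii) with $\mathbf v_n=\mathbf f_n$. In both cases, the rounded policy uses at most $(1-\theta)c_l+\theta c_l$ seats on leg $l$. It is therefore feasible, and its expected revenue is $(1-\theta)\bar V$. $\square$

### 4.2. The Additive Gap

Scaling down the whole policy can cost much more than $L$ fares, because the spare seats may be obtained from many small requests. We instead give up a few whole requests that are large relative to the seats set aside so far. The following lemma reduces the problem to choosing signs.

**Lemma 4.1.** *Suppose that for every set $O$ of nodes there are signs $(\varepsilon_n)_{n\in O}$ with*
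$$-\sum_{n\in O}p_nr_n\varepsilon_n+\bar r\,\mathbb E\Big[\sum_l\Big(\sum_{n\in O,\,n\preceq\omega}\varepsilon_nf_{nl}\Big)^+\Big]\le K\bar r.\tag{6}$$
*Then $\bar V-V\le K\bar r$.*

*Proof.* For adapted $\mathbf x$ with values in $[0,1]$, define
$$Q(\mathbf x)=\mathbb E\Big[\sum_tr_tx_t-\bar r\sum_l\Big(\sum_tf_{tl}x_t-c_l\Big)^+\Big].$$
Round an optimal fractional policy down to multiples of $2^{-N}$. The result has $Q\ge\bar V-2^{-N}T\bar r$.

For $j=N,\dots,1$, remove the last binary digit as in the proof of Theorem 3.1, now using the signs in (6). Because the positive part is subadditive, step $j$ lowers $Q$ by at most $2^{-j}K\bar r$. We obtain an adapted binary $\mathbf a$ with $Q(\mathbf a)\ge\bar V-2^{-N}T\bar r-K\bar r$.

Follow $\mathbf a$, but refuse any request that does not fit. If a request is refused in period $t$ because of leg $l$, then the integer $(\sum_{s\le t}f_{sl}a_s-c_l)^+$ increases by at least one in that period. The number of refusals is thus at most $\sum_l(\sum_tf_{tl}a_t-c_l)^+$, and so $V\ge Q(\mathbf a)$. Let $N\to\infty$. $\square$

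The next lemma limits the number of requests we give up. Define the increasing function
$$\sigma(\rho)=\frac{\rho+2}{\sqrt{2\ln(\rho+2)}},\qquad\rho\ge0.$$

**Lemma 4.2.** *Let $\mathbf f^1,\dots,\mathbf f^M\in\mathbb Z_+^L$ each have at most $k$ nonzero entries, each at most $F$. Let $\boldsymbol\rho^i=\sum_{j<i}\mathbf f^j$.*

(i) *If $\sum_lf_l^i/\rho_l^i>1/5$ for all $i$, then $M\le11L\ln(11kF)$.*

(ii) *If $\sum_l(f_l^i/\sigma(\rho_l^i))^2>1/4$ for all $i$, then $M\le L(20\ln^{3/2}(2F)+50)$.*

*Proof.* See Appendix A.2. $\square$

*Proof of Theorem 2.1(i).* Fix a set $O$. We divide it into *kept* and *dropped* nodes, working down from the root. The *reserve* $\boldsymbol\rho_n$ is the total consumption vector of the dropped nodes $m\preceq n$. Dropped nodes receive the sign $-1$.

We obtain signs for kept nodes from Proposition 3.1. Set $\mathbf v_n=\mathbf f_n$ and $w_n=-p_nr_n$ at kept nodes, and set both to zero elsewhere. The reference vectors will have means $\boldsymbol\rho_n$, so that
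$$\mathbf s_\omega=-\sum_{n\in O,\,n\preceq\omega}\varepsilon_n\mathbf f_n.\tag{7}$$
If each path has at most $M$ dropped nodes, these nodes contribute at most $M\bar r$ to the first term in (6).

*First bound.* Keep a node $n\in O$ with parent $m$ exactly when $\sum_lf_{nl}/\rho_{ml}\le1/5$. Take $D=\mathbb R_+^L$ and $\psi_\omega=0$, and let $\mathbf G_n$ have independent exponential coordinates with means $\boldsymbol\rho_n$. A kept node has the same reserve as its parent, so Lemma 3.2(i) gives flatness. The convex order condition follows from (3).

By (4), the kept nodes make a nonpositive contribution to the first term in (6). By (7) and $\mathbf s_\omega\ge\mathbf 0$, the second term vanishes. Lemma 4.2(i) then gives (6) with $K=11L\ln(11kF)$.

*Second bound.* Keep $n$ exactly when $\sum_l(f_{nl}/\sigma(\rho_{ml}))^2\le1/4$. Take $D=\mathbb R^L$ and $\psi_\omega(\mathbf s)=p_\omega\bar r\sum_l(-s_l)^+$. At nonroot nodes, let $\mathbf G_n$ have independent normal coordinates with means $\rho_{nl}$ and standard deviations $\sigma(\rho_{nl})$. Lemma 3.2(ii) and (3) verify the assumptions of Proposition 3.1.

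A standard normal $\xi$ satisfies $\mathbb E[(\xi-z)^+]\le e^{-z^2/2}/\sqrt{2\pi}$ for $z\ge0$. Therefore
$$\mathbb E[(\sigma(\rho)\xi-\rho)^+]\le2+\mathbb E[(\sigma(\rho)\xi-(\rho+2))^+]\le2+\frac{\sigma(\rho)}{(\rho+2)\sqrt{2\pi}}\le3.$$
The right side of (4) is thus at most $3L\bar r$. Together with (7) and Lemma 4.2(ii), this gives (6) with
$$K=L(20\ln^{3/2}(2F)+53)\le120L\ln^{3/2}(2F).$$
Lemma 4.1 completes the proof of both bounds. $\square$

## 5. Examples: Where Linear Penalties Lose

Each example has an adapted fractional policy that is, in every scenario, an average of two feasible integer solutions. By Lemma 2.1(i), no linear penalty gives a bound below its revenue. No integer policy earns that revenue, because different futures require different ways of pairing the early decisions.

### 5.1. A One-Hub Network

The first example uses an obstruction familiar from online matching (see Buchbinder et al. 2021). Cities 1 and 2 have flights to a hub, and the hub has flights to cities 3 and 4. Each of the four legs has one seat. The requests are independent:

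| Period | Itinerary | Fare |
|---|---|---|
| 1 | city 1 to the hub | 1 |
| 2 | city 2 to city 3 | 2 |
| 3 | city 1 to city 3 or to city 4, equally likely | 2 |
| 4 | city 2 to city 4 | 2 |

Let $x_t=1/2$ in every period. If the third request is for city 3, this is the average of accepting in periods $\{1,2\}$ and in periods $\{3,4\}$. If it is for city 4, it is the average of $\{1,4\}$ and $\{2,3\}$. Hence $B^*\ge7/2$.

An integer policy can accept both of the first two requests, only the first, only the second, or neither. Its best expected revenues are then $3$, $1+2$, $2+\frac12\cdot2$ and $\frac12\cdot4+\frac12\cdot2$. Thus $V=3$.

Now attach $\lfloor L/4\rfloor$ independent copies to one hub, using disjoint legs and consecutive blocks of time. The optimal values add, and the fractional policies can be concatenated. Since $\bar r=2$, we obtain
$$B^*-V\ge\lfloor L/4\rfloor\,\bar r/4.\tag{8}$$

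### 5.2. Group Requests on a Single Leg

In the second example, every fare is 1. Fix $J\ge1$, and let
$$g_j=4^{j+2},\qquad y_j=2(g_1+\dots+g_j),\qquad y_0=0.$$
Note that $y_{j-1}<2g_j/3$. There is one leg, with capacity $c=y_J+1$.

Stage $j=1,\dots,J$ consists of the following, in order:

1. two requests for $g_j$ seats each;
2. checkpoint $(j,1)$;
3. one request for $2g_j$ seats;
4. checkpoint $(j,2)$.

At checkpoint $(j,i)$, a *surge* may occur. In that case, $c-y_{j-1}-ig_j$ single-seat requests arrive and the process ends. The unconditional probability of a surge at $(j,i)$ is $6/g_j$. These probabilities sum to less than $1/4$.

Let $S$ be the expected number of surge requests, and let $q_j$ be the probability that stage $j$ begins.

**The fractional policy.** Accept half of each stage request and all of each surge request. In every scenario, this is the average of two integer solutions. In each completed stage, one solution takes both small requests and the other takes the large request. If a surge occurs at $(j,1)$, each takes a different small request in stage $j$. Both take all surge requests, and both are feasible. Each large request arrives with probability at least $3/4$, so
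$$B^*\ge S+\sum_jq_j+3J/8.$$

**Integer policies.** There is only one history before a surge, so a deterministic policy specifies a fixed set of stage requests to accept. If it accepts at most one request in stage $j$, its expected revenue from that stage is at most $q_j$.

Otherwise, its expected revenue from that stage is at most $3q_j\le q_j+2$. In this case, it has used at least $(i+1)g_j$ seats by checkpoint $(j,i)$, for $i=1$ or $i=2$. A surge there forces it to refuse at least $g_j-y_{j-1}>g_j/3$ requests. The expected loss is at least $(6/g_j)(g_j/3)=2$, which cancels the gain. Different stages have different checkpoints, so these losses add, and
$$V\le S+\sum_jq_j.$$

The largest request is for $2g_J=2^{2J+5}$ seats. For $F\ge128$, we run independent copies on $L$ legs in consecutive blocks of time and obtain
$$B^*-V\ge\frac38L\bar r\Big\lfloor\frac{\log_2F-5}2\Big\rfloor.\tag{9}$$
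Using (8) for $F<128$ and (9) for $F\ge128$ proves Theorem 2.1(ii).

In a deterministic problem, a basic optimal solution of the fractional problem has at most $L$ fractional coordinates, so rounding down loses at most $L\bar r$. The factor $\ln F$ has no counterpart there.

### 5.3. Long Itineraries

To prove Theorem 2.2(ii), let $N=\lfloor k/23\rfloor$ and $M=23N$. We first choose $\mathbf h^1,\dots,\mathbf h^M\in\{-1,1\}^N$ such that
$$\frac1M\sum_i|\boldsymbol\chi^\top\mathbf h^i|\ge\frac{\sqrt N}{32}\qquad\text{for all }\boldsymbol\chi\in\{-1,1\}^N.\tag{10}$$
Independent uniform vectors have this property with positive probability. For fixed $\boldsymbol\chi$, the Paley–Zygmund inequality gives $|\boldsymbol\chi^\top\mathbf h^i|\ge\sqrt N/2$ with probability at least $3/16$. By Hoeffding's inequality, fewer than $M/16$ indices satisfy this with probability at most $e^{-M/32}<2^{-N}$. A union bound gives (10).

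There are $2M$ legs of capacity $c$, indexed by the sets $S_i^\pm=\{t:h_t^i=\pm1\}$. In each period $t\le N$, a request with fare 1 asks for one seat on each of the $M\le k$ legs whose set contains $t$. Then a leg $S$ is drawn uniformly, and $c-\lceil|S|/2\rceil$ single-seat requests with fare 4 arrive for that leg alone.

Accept half of each early request and all later requests. To write this as an average of two integer solutions, split the early requests into two parts, each with at most $\lceil|S|/2\rceil$ members of $S$. Both solutions are feasible because $c\ge N$. The expected revenue $R$ of this fractional policy therefore satisfies $R\le B^*$, and also $R\le5c$.

Now let $\chi_t=\pm1$ record an integer policy's early decisions, and write $\chi(S)=\sum_{t\in S}\chi_t$. Relative to $R$, this policy gains $\frac12\mathbf 1^\top\boldsymbol\chi$ on the early requests. It must refuse at least $\frac12\chi(S)^+-\frac12$ later requests, for an expected loss of at least
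$$\frac1M\sum_i\max\{\chi(S_i^+),\chi(S_i^-)\}-2=\frac12\mathbf 1^\top\boldsymbol\chi+\frac1{2M}\sum_i|\boldsymbol\chi^\top\mathbf h^i|-2.$$
By (10), $R-V\ge\sqrt N/64-2$. For large $k$, it follows that
$$1-\frac V{B^*}\ge\frac{R-V}R\ge\frac{\sqrt N/64-2}{5c},$$
which proves Theorem 2.2(ii).

## 6. Conclusions

Linear penalties need not be tight for network revenue management, even on a one-hub network with independent requests. Their loss is nevertheless small in a uniform sense. For unit requests, it is at most a constant number of top fares per leg, whatever the horizon, capacities and dependence among requests. A gap that grows with the horizon on a fixed network with bounded fares and request sizes must therefore come from the heuristic or from the particular penalty chosen.

Our constants are too large to explain the numerical gaps in BS. We also do not show how to compute the best linear penalty or the rounded policy efficiently.

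Three questions about the rates remain open. We do not know whether $L\ln(2F)$ is the exact order when $F$ grows and $k$ is superpolynomial in $F$. We do not know whether the factor $\ln F$ is needed for independent requests. Finally, a factor $\sqrt{\ln k}$ separates the two parts of Theorem 2.2 when $F=1$. Removing the logarithm from Theorem 3.1(ii) would close that gap.

## Appendix. Proofs for §§3 and 4

### A.1. Proof of Lemma 3.2

We may assume $\mathbf v\ne\mathbf 0$.

(i) Let $Y=\min_{l:v_l>0}G_l/v_l$. This variable is exponential with rate $\sum_lv_l/\rho_l\le1/5$. By memorylessness, it is independent of $\mathbf Z=\mathbf G-Y\mathbf v$.

(ii) Let $\lambda=\sum_l(v_l/\sigma_l)^2$ and $Y=\lambda^{-1}\sum_lv_lG_l/\sigma_l^2$. Then $Y$ is uncorrelated with $\mathbf Z=\mathbf G-Y\mathbf v$, and hence independent of it. Its variance is $1/\lambda\ge4$, so its density is at most $1/\sqrt{8\pi}<1/5$.

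(iii) Put $\Lambda=\ln(2kF)$, $b_1=F\sqrt{8k\Lambda}$ and $b_2=F\sqrt{32k/\Lambda}$, so that $b_1b_2=16kF^2$. Let the coordinates of $\mathbf G$ be independent, with density proportional to $e^{-\eta(s)}$ on $s\ge0$, where
$$\eta(s)=\frac s{b_1}+\frac{kFb_2}{b_1}e^{-s/b_2}.$$

For $s\ge b_2\Lambda$, we have $\eta'(s)\ge1/(2b_1)$. Given $G_l\ge b_2\Lambda$, the excess over $b_2\Lambda$ is therefore stochastically smaller than an exponential variable of mean $2b_1$. Hence
$$\mathbb E[G_l]\le b_2\Lambda+2b_1=8\sqrt2\,F\sqrt{k\Lambda}\le12F\sqrt{k\Lambda}.$$

To check flatness, again let $Y=\min_{l:v_l>0}G_l/v_l$ and $\mathbf Z=\mathbf G-Y\mathbf v$. Given $\mathbf Z$, the density of $Y$ is proportional to $e^{-U(y)}$ on $y\ge0$, where $U(y)=\sum_l\eta(Z_l+yv_l)$. We have $U'(y)=\lambda-R(y)$, with
$$\lambda=\frac{\|\mathbf v\|_1}{b_1}\le\frac{kF}{b_1},\qquad R(y)=\frac{kF}{b_1}\sum_lv_le^{-(Z_l+yv_l)/b_2}.$$
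Some coordinate has $Z_l=0$ and $v_l\ge1$, so $R(0)\ge\lambda$. The function $R$ decreases continuously to zero. Thus $U$ is minimized at a point $y^*\ge0$ with $R(y^*)=\lambda$.

Since $v_l\le F$, we have $R(y^*+z)\ge\lambda e^{-zF/b_2}$ for $z\ge0$. Therefore
$$U'(y^*+z)\le\frac{\lambda Fz}{b_2}\le\frac z{16}.$$
It follows that
$$\int_0^\infty e^{-(U(y)-U(y^*))}\,dy\ge\int_0^\infty e^{-z^2/32}\,dz=\sqrt{8\pi}>5.$$
The conditional density of $Y$ is consequently at most $1/5$. $\square$

### A.2. Proof of Lemma 4.2

(i) At most $L$ indices $i$ have a leg with $f_l^i>0$ and $\rho_l^i=0$. For any other index, legs with $\rho_l^i\ge10kF$ contribute at most $1/10$ to $\sum_lf_l^i/\rho_l^i$. The legs with $1\le\rho_l^i<10kF$ therefore contribute more than $1/10$. Summing over these legs,
$$\sum_l\ln\Big(1+\frac{f_l^i}{\rho_l^i}\Big)\ge\ln\Big(1+\sum_l\frac{f_l^i}{\rho_l^i}\Big)>\ln1.1.$$
For a fixed leg, the terms on the left are increments of $\ln\rho_l$ as $\rho_l$ moves within $[1,11kF]$. They total at most $\ln(11kF)$. Hence
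$$M\le L+\frac{L\ln(11kF)}{\ln1.1}\le11L\ln(11kF).$$

(ii) At index $i$, charge leg $l$ the amount $\min\{1,4(f_l^i/\sigma(\rho_l^i))^2\}$. The charges at each index total at least one, so it suffices to bound the total charge to a single leg.

Fix $l$ and $j\ge1$, and consider the indices with $2^j\le\rho_l^i+2<2^{j+1}$. For these indices, $\sigma(\rho_l^i)^2\ge4^j/(2j)$. An entry $f$ is therefore charged at most
$$\min\Big\{1,\frac{8jf^2}{4^j}\Big\}\le\min\Big\{\frac{\sqrt{8j}\,f}{2^j},\frac{8jFf}{4^j}\Big\}.$$
Apart from the last one, these entries sum to less than $2^j$. The total charge for this $j$ is thus at most
$$\min\Big\{1+\sqrt{8j},\ \frac{8jF}{2^j}+\frac{8jF^2}{4^j}\Big\}.$$

Let $j_0=2\log_2(2F)$. For $j\le j_0$, the first expression is at most $4\sqrt j$, and these terms sum to at most $4j_0^{3/2}\le20\ln^{3/2}(2F)$. For $j>j_0$, we have $F<2^{j/2}/2$, so the second expression is at most $6j2^{-j/2}$. These terms sum to less than $50$. $\square$
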